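# Computing Jordan chains of any length with square-root backward error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ matrix with $\|A\|\le1$ that lies within $\varepsilon$ of an unknown matrix having an eigenvalue of multiplicity $r$. We give a randomized polynomial-time algorithm that constructs a complex matrix $B$, together with an exact Jordan chain of $B$ of length $r$, such that $\|B-A\|\le(n\log(n/\varepsilon))^{C}\sqrt\varepsilon$ for an absolute constant $C$. It needs no estimate of the eigenvalue, no spectral gap and no bound on any condition number. The same method constructs a nearby matrix with prescribed eigenvalues. Achieving any exponent larger than $1/2$ is NP-hard. The results concern a single chain and unstructured backward error.

## 1. Introduction

This paper is about recovering a long Jordan chain from a perturbed matrix. At an exceptional point of order $r$, a matrix $B$ has an eigenvalue $\lambda$ and vectors $x_0\ne0,x_1,\dots,x_{r-1}$ with

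$$(B-\lambda)x_0=0,\qquad (B-\lambda)x_k=x_{k-1}\quad(1\le k<r).\tag{1}$$

In computations one has only a matrix $A$, scaled so that $\|A\|\le1$, at distance $\varepsilon$ from a matrix $A_0$ with this structure. Hernández, Pick and Johnson [1] showed how to recover a chain of length two with error $O(\varepsilon)$, although the eigenvalues split by $\varepsilon^{1/2}$. For longer chains they proposed passing to an invariant subspace and finding the nearest defective matrix there. We ask what accuracy this last step can guarantee in polynomial time when the block is large.

Merging $r$ diagonal entries of a Schur form gives backward error $O(\varepsilon^{1/n})$, by eigenvalue perturbation bounds [2]. For a $50\times50$ block and $\varepsilon=10^{-16}$, the number $\varepsilon^{1/n}$ is about $0.48$. We show that the exponent need not depend on the size of the matrix or of the block. Our algorithm finds $B$, $\lambda$ and a chain satisfying (1) exactly, with

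$$\|B-A\|\le \big(n\log(n/\varepsilon)\big)^{C}\,\varepsilon^{1/2}\tag{2}$$

(Theorem 1). No polynomial-time algorithm attains a larger exponent unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 2). In particular, $O(\varepsilon)$ accuracy with a constant polynomial in the block size is out of reach.

The algorithm has two stages. In Sec. 2, a small random perturbation and a random change of basis reduce the problem to changing one row and one column. The conditions on them are $n-1$ bilinear equations, with a defect of order $\varepsilon$. In Sec. 3 we solve these equations with a correction of order $\sqrt\varepsilon$. Their Jacobian may be nearly singular, so we do not follow a Newton path. We instead increase a plurisubharmonic potential by random walks on holomorphic curves, in such a way that approaching a singularity also yields progress. Sec. 4 proves the hardness result.

The classical tools for this problem are staircase algorithms [3, 4], which can miss a very close Jordan structure [5]. The Newton-type methods of Mailybaev [6] and of Zeng and Li [7] are local, as is the analysis in [1]: the constants and the admissible $\varepsilon$ depend on $A_0$. Malyshev's formula [8] handles $r=2$. Its extensions to higher multiplicity [9, 10] involve a nonconvex optimization and hypotheses on the optimizer. The recent method of [11] allows an unknown eigenvalue but computes local solutions; see [12] for a survey. The exact Jordan form of $A$ can be approximated in polynomial time [13], but it does not reveal that of $A_0$. To our knowledge, no earlier polynomial-time method has a uniform guarantee like (2) with an exponent independent of $n$ and $r$.

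Several ingredients are borrowed. Prescribing the residues of a bordered matrix is classical in inverse eigenvalue problems [14]. Gaussian regularization, and its analysis through areas of sublevel sets, follow [15, 16]. The random walk is the walk on spheres, and we bound its length by the energy argument of Binder and Braverman [17]. The hardness proof is modelled on pole placement by output feedback, which is itself NP-hard [18].

## 2. Finding the border

Throughout, $n\ge2$, $0<\varepsilon<1/2$ and $\chi_X(z)=\det(z-X)$. Norms are Euclidean or spectral unless indicated, and $\circ$ is the entrywise product. "Rational" means in $\mathbb Q(i)$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line, and $x\lesssim y$ means $x\le Cn^Cy$.

Put $m=n-1$. Consider a bordered matrix whose leading block has distinct eigenvalues:

$$X=\begin{pmatrix}T&b\\ c&a\end{pmatrix},\qquad T=V\operatorname{diag}(\mu_1,\dots,\mu_m)V^{-1},\qquad b=V\beta,\qquad c=\gamma^TV^{-1}.$$

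Let $q=\chi_T$, and let $p$ be any monic polynomial of degree $n$. The Schur complement formula and partial fractions give

$$\frac{\chi_X}{q}=z-a-\sum_i\frac{\beta_i\gamma_i}{z-\mu_i},\qquad \frac pq=z-a^p-\sum_i\frac{w_i^p}{z-\mu_i},\tag{3}$$

where the second identity defines $a^p$ and $w_i^p=-p(\mu_i)/q'(\mu_i)$. Hence $\chi_X=p$ exactly when $a=a^p$ and $\beta\circ\gamma=w^p$. We measure the defect by

$$\Delta(p)^2=|a^p-a|^2+\|w^p-\beta\circ\gamma\|^2 .$$

Algorithm 1 chooses the border and the target $p$. It covers two cases: either $A_0$ has an unknown eigenvalue of multiplicity at least $r$, or $\chi_{A_0}$ is divisible by a given monic polynomial $f$. Set

$$\eta=Cn^C\varepsilon\log(n/\varepsilon),\qquad L=Cn\log(n/\varepsilon).$$

> **Algorithm 1** (border and target).
> 1. Draw $G\in\mathbb C^{n\times n}$ and $u,v\in\mathbb C^n$ with independent standard complex Gaussian entries. Set $\sigma=\sqrt n\,\varepsilon$ and $A'=A+\sigma G$.
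> 2. Let $S=[\,Q\;\;u\,]$, where the columns of $Q$ are an orthonormal basis of $v^\perp$. Set $X=S^{-1}A'S$ and diagonalize its leading block $T$.
> 3. Find $p$ with $\Delta(p)<2\eta$. In the first case take $p=(z-\lambda)^rg$ with $q(\lambda)\neq0$. In the second take $p=fg$.

The next lemma shows that the unknown polynomial $\chi_{A_0}$ has a small defect, however sensitive the eigenvalues are.

**Lemma 1.** *Let $\|A\|\le1$ and $\|A-A_0\|\le\varepsilon$. With probability at least $0.9$,*

$$\|A'-A\|\lesssim\varepsilon,\qquad \|S^{\pm1}\|\lesssim1,\qquad \Delta(\chi_{A_0})\le\eta,$$

*the $\mu_i$ are $e^{-L}$-separated, and $\|V^{\pm1}\|\le e^L$ when $V$ has unit columns.*

*Proof.* With probability at least $0.96$ we have $\|G\|\le10n$, $\|u\|,\|v\|\le10\sqrt n$ and $|v^*u|\ge1/10$. Call this event $\mathcal E$. On $\mathcal E$ the first two bounds hold, and the $\mu_i$ lie in a fixed open disc $\mathcal D$ about $0$ of radius $R\lesssim1$. The last row of $S^{-1}$ is $v^*/(v^*u)$, so

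$$\tilde q(z):=v^*\operatorname{adj}(z-A')\,u=(v^*u)\,q(z).$$

Fix $z\in\mathcal D$. Let $P=z-A$ and $P'=z-A'$ have singular values $s_1\le\dots\le s_n$ and $s'_1\le\dots\le s'_n$. Put

$$W^2=\prod_{j\ge2}(s_j^2+\sigma^2),\qquad \Omega(z)=\|\operatorname{adj}P'\|^2+W^2,\qquad h=\chi_{A_0}-\chi_{A'} .$$

We claim that on $\mathcal E$

$$|h(z)|^2\lesssim\varepsilon^2\,\Omega(z).\tag{4}$$

Let $\nu=\varepsilon+10n\sigma$, which bounds $\|A'-A_0\|$. If $s_1'\ge n\nu$, then

$$|h|\le|\det P'|\big((1+\nu/s_1')^n-1\big)\le2n\nu\,\|\operatorname{adj}P'\|.$$

Otherwise $|\det P'|\le n\nu\|\operatorname{adj}P'\|$ and $s_1\le(n+1)\nu$. Since $(s_j+\varepsilon)^2\le(1+1/n)(s_j^2+\sigma^2)$, we also have $|\chi_{A_0}(z)|\le\prod_j(s_j+\varepsilon)\le\sqrt e\,(n+2)\nu W$. This proves (4).

The Appendix shows that, for every $z\in\mathcal D$,

$$\mathbb E\,\frac{\Omega(z)}{\|v^*\operatorname{adj}P'\|^2}\le C\log(n/\varepsilon).\tag{5}$$

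Given $G$ and $v$, the variable $\tilde q(z)$ is a centered complex Gaussian of variance $\|v^*\operatorname{adj}P'\|^2$. It therefore has modulus below $t$ with probability at most $t^2/\|v^*\operatorname{adj}P'\|^2$. For every realization,

$$\sum_{\mu\in\mathcal D,\ \tilde q(\mu)=0}\frac{\Omega(\mu)}{|\tilde q'(\mu)|^2}\le\liminf_{t\to0}\frac1{\pi t^2}\int_{\mathcal D\cap\{|\tilde q|<t\}}\Omega ,$$

and both sides are infinite if $\tilde q$ has a multiple root in $\mathcal D$. Apply Fatou's lemma, (5) and Markov's inequality. With probability at least $0.9$, the event $\mathcal E$ holds and

$$\sum_i\Omega(\mu_i)/|q'(\mu_i)|^2\lesssim\log(n/\varepsilon).\tag{6}$$

For $p=\chi_{A_0}$, (3) gives $w_i^p-\beta_i\gamma_i=-h(\mu_i)/q'(\mu_i)$ and $a^p-a=\operatorname{tr}(A_0-A')$. Thus (4) and (6) give $\Delta(p)\le\eta$.

Finally, $\Omega\ge\sigma^{2m}$, so (6) gives $|q'(\mu_i)|\ge(\varepsilon/n)^{Cn}$. The separation follows from $q'(\mu_i)=\prod_{j\ne i}(\mu_i-\mu_j)$. The $i$th row of $V^{-1}$ has the same norm as the spectral projector $\operatorname{adj}(\mu_i-T)/q'(\mu_i)$, which is at most $(2R)^n/|q'(\mu_i)|$. ∎

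We compute rational approximations of $S,V,\mu_i,\beta,\gamma,a$ to $L^C$ bits, and redefine $T$, $X$ and $A'$ from them. The quantities in Lemma 1 have Lipschitz constants $\exp(O(nL))$ in these data, so the lemma remains true with larger constants. From now on (3) holds exactly over the rationals.

Step 3 also takes polynomial time. The map $p\mapsto(a^p,w^p)$ is affine and injective, so for a given $f$ the best $g$ solves a linear least-squares problem. For an unknown eigenvalue, $\min_g\Delta((z-\lambda)^rg)^2$ is a ratio of Gram determinants. These are polynomials of degree $O(n^2)$ in $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$, and the denominator is positive. The admissible $\lambda$ therefore form an open semialgebraic subset of the plane, which is nonempty by Lemma 1. Cylindrical decomposition in two variables finds a rational point of it in polynomial time [19].

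## 3. Computing the Jordan chain

It remains to change the border so that the characteristic polynomial becomes $p$.

> **Algorithm 2** (matrix and chain).
> 1. Run Algorithm 1.
> 2. Find $\beta',\gamma'$ with $\beta'\circ\gamma'=w^p$ by Proposition 1 below.
> 3. Set $B=S\begin{pmatrix}T&V\beta'\\ \gamma'^{\,T}V^{-1}&a^p\end{pmatrix}S^{-1}$.
> 4. In the first case, let $x_0,\dots,x_{r-1}$ be the first $r$ Taylor coefficients at $\lambda$ of $x(z)=S\begin{pmatrix}(z-T)^{-1}V\beta'\\1\end{pmatrix}$.

The rest of this section proves the following result.

**Theorem 1.** *Let the $n\times n$ matrix $A$ and the number $\varepsilon\in(0,1/2)$ be rational, with $n\ge2$ and $\|A\|\le1$. Suppose $\|A-A_0\|\le\varepsilon$ for some unknown complex matrix $A_0$.*

*(a) Given $r$ such that $A_0$ has an eigenvalue of algebraic multiplicity at least $r$, Algorithm 2 returns rational $B,\lambda,x_0,\dots,x_{r-1}$ satisfying (1) and (2).*

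*(b) Given a rational monic polynomial $f$ dividing $\chi_{A_0}$, it returns a rational $B$ satisfying (2) with $f\mid\chi_B$.*

*In both cases it succeeds with probability at least $1/2$, in time polynomial in the length of the input.*

The main work is in step 2. In the next statement the condition number of $V$ enters only through its logarithm. The case $\beta=\gamma=0$ is a relative of Lozanovskii's factorization theorem [20].

**Proposition 1.** *Let $V\in\mathbb C^{m\times m}$, $\beta,\gamma,w\in\mathbb C^m$ and $\delta>0$ be rational, and let $L\ge m$. Suppose that $\|V^{\pm1}\|$, $\|\beta\|$, $\|\gamma\|$ and $\delta^{\pm1}$ are at most $e^L$, and that $\|w-\beta\circ\gamma\|_1\le\delta^2$. With probability at least $0.9$, in time polynomial in $L$ and the input length, one can find rational $\beta',\gamma'$ with*

$$\beta'\circ\gamma'=w,\qquad \|V(\beta'-\beta)\|+\|V^{-T}(\gamma'-\gamma)\|\le CL^9\delta .\tag{7}$$

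*Proof of Theorem 1.* Apply Proposition 1 with $w=w^p$ and $\delta^2$ of order $\sqrt n\,\eta$. By (3), $\chi_B=p$. By Lemma 1, $\|B-A\|\lesssim\varepsilon+\eta+L^9\sqrt\eta$, which gives (2). In case (a),

$$(z-B)x(z)=\frac{p(z)}{q(z)}\,Se_n=O\big((z-\lambda)^r\big),\qquad x(\lambda)\neq0 .$$

Comparing Taylor coefficients gives (1). ∎

We call the sum of norms in (7) the *cost*. We first reduce Proposition 1 to the case in which each product changes by a small relative amount.

**Lemma 2.** *Let $K\ge m$ exceed a suitable absolute constant. Suppose that $\|V^{\pm1}\|$, $\delta^{\pm1}$, $|\beta_i|$, $|\gamma_i|$ and $|w_i|^{\pm1}$ are at most $e^K$. Suppose also that $\|w-\beta\circ\gamma\|_1\le\delta^2$ and $|w_i-\beta_i\gamma_i|\le|w_i|/20$ for all $i$. Then one can solve $\beta'\circ\gamma'=w$ at cost $CK^8\delta$, in polynomial time, with failure probability at most $CK^5e^{-K}$.*

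*Proof of Proposition 1.* A product $\beta_i\gamma_i$ can be changed by any amount of modulus at most $t^2$ while moving each factor by at most $3t$. Indeed, if one factor has modulus at least $t$, adjust the other. Otherwise set the first equal to $t$ and solve for the second.

Use this with $t$ of order $e^{-3L}$, once at the beginning and once at the end. The cost is $C\delta$. After enlarging $\delta$ by a constant factor, we may therefore assume that all $|\beta_i\gamma_i|$ and $|w_i|$ lie in $[e^{-CL},e^{CL}]$.

Let $l_i$ be the principal logarithm of $w_i/(\beta_i\gamma_i)$. Choose a positive integer $J\le CL$ with $J\ge 40\max_i|l_i|$, and use the intermediate targets

$$w_i^{(j)}=\beta_i\gamma_i\,e^{jl_i/J},\qquad 0\le j\le J,$$

rounded to high precision for $0<j<J$. Consecutive targets satisfy the relative bound of Lemma 2. They also satisfy

$$|w_i^{(j+1)}-w_i^{(j)}|\le2\max(|\beta_i\gamma_i|,|w_i|)\min(1,|l_i|)\le C|w_i-\beta_i\gamma_i| .$$

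Apply Lemma 2 to each in turn, with $C\delta$ in place of $\delta$ and with $K=CL$. The total cost is $CL^9\delta$, which also keeps $|\beta_i|,|\gamma_i|\le e^K$ throughout. ∎

To prove Lemma 2, we parametrize the solutions of a family of equations ending at the one we want. Put $w(s)=w+e^{-s}(\beta\circ\gamma-w)$. For $\omega=(\theta,s)\in\mathbb C^m\times\mathbb C$ define

$$\mathcal X(\omega)=\Big(\delta^{-1}Ve^{\theta},\ \ \delta^{-1}V^{-T}\big(w(s)\circ e^{-\theta}\big),\ \ s\Big)\in\mathbb C^{2m+1}.$$

The pair $\beta'=e^\theta$, $\gamma'=w(s)\circ e^{-\theta}$ has product $w(s)$. We start at $\omega_0=(\log\beta,0)$ and must make $\operatorname{Re}s$ large while $\mathcal X$ moves only a distance polynomial in $K$.

Let
$$\mathcal R=\{\,|\operatorname{Re}\theta_i|\le5K,\ \ -1\le\operatorname{Re}s\le10K\,\},$$
and let $\mathcal R'$ be the set of points within distance $1$ of $\mathcal R$. On $\mathcal R'$ we have $|w_i(s)/w_i-1|<1/2$, and the first two derivatives of $\mathcal X$ are bounded by $e^{CK}$. The first and last components of $\mathcal X$ show that $\sigma_{\min}(D\mathcal X)\ge e^{-CK}$ there. Our potential is

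$$\Psi(\omega)=\log\det(D\mathcal X^*D\mathcal X)+\|\operatorname{Re}\theta\|^2+(\operatorname{Re}s+\Lambda)^2 .$$

The first two terms are bounded in modulus by $CK^3$ on $\mathcal R'$. We may therefore take $\Lambda=CK^3$ so large that

$$\omega\in\mathcal R'\ \text{ and }\ \Psi(\omega)\ge\Psi(\omega_0)\quad\Longrightarrow\quad\operatorname{Re}s\ge-1.\tag{8}$$

Two lemmas show that $\Psi$ can always be increased by a short move. The first is the source of the square root.

**Lemma 3.** *If $\operatorname{Re}s\ge-1$, then $\sigma_{\min}(D\mathcal X(\omega))\le3$.*

*Proof.* Write $\beta',\gamma'$ for the pair at $\omega$. The linear map

$$\mathcal J(y,y')=\gamma'\circ V^{-1}y+\beta'\circ V^Ty'$$

has transpose $\mathcal J^T\phi=\big(V^{-T}(\phi\circ\gamma'),\,V(\phi\circ\beta')\big)$. Hence $\|D\mathcal X(\phi,0)\|=\|\mathcal J^T\phi\|/\delta$. If this is at most $\|\phi\|_\infty$ for some $\phi\ne0$, we are done.

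Otherwise $\|\mathcal J^T\phi\|\ge\delta\|\phi\|_\infty$ for all $\phi$. By duality, the image of the unit ball under $\mathcal J$ contains the $\ell^1$ ball of radius $\delta$. Since $\|dw/ds\|_1\le e\delta^2$, there is a pair $(y,y')$ of norm at most $e\delta$ with $\mathcal J(y,y')=dw/ds$. Define $\phi$ by $\phi\circ\beta'=V^{-1}y$. Then $D\mathcal X(\phi,1)=(y/\delta,\,y'/\delta,\,1)$, whose norm is at most $\sqrt{e^2+1}<3$. ∎

**Lemma 4.** *Given $\omega_*\in\mathcal R$, one can find in polynomial time, with probability at least $1-e^{-K}$, a point $\omega\in\mathcal R'$ such that*

$$\|\mathcal X(\omega)-\mathcal X(\omega_*)\|\le CK^3,\qquad\Psi(\omega)\ge\Psi(\omega_*)+c_0/K .$$

*Proof.* **A holomorphic curve.** In orthonormal coordinates write $\mathcal X-\mathcal X(\omega_*)=(Y,Z)$, where $Y\in\mathbb C^{m+1}$ is the component in the range of $D\mathcal X(\omega_*)$. Where $DY$ is invertible, put $M=DZ\,(DY)^{-1}$. Then $\Psi-\Psi(\omega_*)=H+N$, with

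$$H=2\log\left|\frac{\det DY}{\det DY(\omega_*)}\right|+2\operatorname{Re}\theta_*\cdot\operatorname{Re}(\theta-\theta_*)+2(\operatorname{Re}s_*+\Lambda)\operatorname{Re}(s-s_*),$$

$$N=\log\det(I+M^*M)+\|\operatorname{Re}(\omega-\omega_*)\|^2 .$$

Both vanish at $\omega_*$. The function $H$ is pluriharmonic, and $N\ge0$.

By Lemma 3 we can find a unit vector $y_0$ with $\|DY(\omega_*)^{-1}y_0\|\ge0.3$. Let

$$\mathcal C=\{\omega:\ Y(\omega)=\zeta y_0\text{ for some }\zeta\in\mathbb C,\ \ \det DY\ne0,\ \ |H|<1,\ \ N<1\}.$$

This is a Riemann surface in $\mathcal R'$ with local coordinate $\zeta$. On it $\|M\|_F^2\le e-1$. Consequently $\sigma_{\min}(DY)\ge e^{-CK}$ and $\|d\mathcal X/d\zeta\|\le2$.

For $\omega\in\mathcal C$, let $d(\omega)$ be the radius of the largest disc about $\zeta(\omega)$ to which the local inverse of $\zeta$ extends with values in $\mathcal C$. On this disc write $H=\operatorname{Re}h$ with $h$ holomorphic. Let $F_k$ be the Taylor coefficients of $F=(\omega,h,M)$ at the center, using the Frobenius norm for $M$. Parseval's identity and the bounds defining $\mathcal C$ give

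$$\|F_k\|\,d^k\le3\quad(k\ge1),\qquad \|d\omega/d\zeta\|\,d\le\sqrt2\ \text{ at the center}.\tag{9}$$

In particular, $d(\omega_*)<5$.

**Estimating the radius.** Call a point of $\mathcal C$ *quiet* if $|H|\le1/2$ and $N\le1/2$. Let $k_0$ be a sufficiently large constant multiple of $K$, and put $\varrho=\min_{1\le k\le k_0}\|F_k\|^{-1/k}$. We claim that at quiet points

$$d\ge e^{-CK},\qquad \varrho/100\le d\le3\varrho .\tag{10}$$

The first bound follows from the inverse function theorem and the derivative bounds on $\mathcal R'$. The last follows from (9).

For the middle bound, let $(\tilde\omega,\tilde h,\tilde M)$ be the Taylor polynomial of $F$ of degree $k_0$. On the disc of radius $\varrho/25$ it stays within $1/24$ of $F_0$. Also $\varrho\le\|DY\|\le e^{CK}$. Thus the two residuals

$$Y(\tilde\omega)-\zeta y_0,\qquad DZ(\tilde\omega)-\tilde M\,DY(\tilde\omega)$$

are bounded by $e^{CK}$ on this disc, with $C$ independent of $k_0$. They vanish to order $k_0+1$ at the center. By the Schwarz lemma they are at most $e^{CK}2^{-k_0}$ on the disc of radius $\varrho/50$.

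The second residual, together with $\sigma_{\min}(D\mathcal X)\ge e^{-CK}$, gives $\sigma_{\min}(DY(\tilde\omega))\ge e^{-CK}$ on that disc. The Newton–Kantorovich theorem now gives a locally unique, hence holomorphic, solution of $Y(\omega)=\zeta y_0$ within $e^{CK}2^{-k_0}$ of $\tilde\omega$. Along it, $\omega$ and $M$ stay within $1/20$ of their central values, which keeps $N<1$.

Moreover $|\operatorname{Re}h|\le CK^3$ along this solution. Hence $|h-\tilde h|\le CK^32^{-k_0}$ on the disc of radius $\varrho/100$, which keeps $|H|<1$ there. This proves (10).

**The walk.** Start at $\omega_*$. At a quiet point choose $t\in[\varrho/400,\varrho/200]$, so that $d/1200\le t\le d/2$. If $t\ge10$, stop. Otherwise add $te^{i\varphi}$ to $\zeta$, with $\varphi$ uniform, and move to the corresponding point of $\mathcal C$. Stop also on reaching a point that is not quiet. At every point visited, $e^{-CK}\le d\le d_1:=18000$.

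Let $d_j^{\,\prime}$ and $\zeta_j$ be the values of $d$ and $\zeta$ after $j$ steps, and put $U_j=\log(d_1/d_j^{\,\prime})\in[0,CK]$. The maximal disc at step $j$ has a boundary point $\hat\zeta$ across which there is no extension with values in $\mathcal C$. Therefore $d_{j+1}^{\,\prime}\le|\zeta_{j+1}-\hat\zeta|\le d_1$, that is,

$$U_{j+1}\ge U_j+\xi_j\ge0,\qquad \xi_j=-\log\big(|\zeta_{j+1}-\hat\zeta|/d_j^{\,\prime}\big).$$

Given the past, $\xi_j$ has mean zero and variance at least $\tfrac12(1200)^{-2}$. So $U_j$ is a submartingale, and $U_j^2$ increases in mean by a constant at each step. The expected number of steps is thus at most $CK^2$.

The walk starts with $d<5$, and it can stop at a quiet point only if $d\ge20$. Since $U_j\le CK$, optional stopping shows that it stops at a non-quiet point with probability at least $c_0/K$. By Markov's inequality this remains true, with a smaller $c_0$, if we cut the walk off after $CK^3$ steps. Then $\mathcal X$ moves by at most $CK^3$.

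Along the walk $H$ is a bounded martingale. At the final point we therefore have $\mathbb EH=0$ and $\mathbb E|H|+\mathbb EN\ge c_0/K$. It follows that

$$\mathbb E(H+N)_+\ge\max\big(\tfrac12\mathbb E|H|,\ \mathbb EN\big)\ge c_0/K .$$

Since $H+N\le2$, we get $H+N\ge c_0/K$ with probability at least $c_0/K$. Run $CK^2$ independent walks and keep the final point with the largest $\Psi$.

**Precision.** The coefficients $F_1,\dots,F_{k_0}$ are obtained by power series arithmetic from $Y(\omega)=\zeta y_0$. This takes $K^{O(1)}$ operations on numbers of size $\exp(K^{O(1)})$, and the only matrix inverted is $DY$. Each new point is refined by Newton's method from $\tilde\omega$. Working with $K^{O(1)}$ bits, including the leading bits of each $\varphi$, thus tracks the exact walk to within $e^{-CK}$ for any fixed $C$. The choice of $t$ and the stopping tests tolerate such errors. ∎

*Proof of Lemma 2.* Apply Lemma 4 repeatedly from $\omega_0$ until the point leaves $\mathcal R$. The potential varies by at most $CK^4$ on $\mathcal R'$, so this takes at most $CK^5$ rounds. In total $\mathcal X$ moves by at most $CK^8\le e^K/2$.

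At the final point this gives $|\beta_i'|,|\gamma_i'|\le e^{3K}$. Since $|\beta_i'\gamma_i'|\ge e^{-K}/2$, we still have $|\operatorname{Re}\theta_i|\le5K$. By (8), $\operatorname{Re}s\ge-1$. The point can therefore have left $\mathcal R$ only because $\operatorname{Re}s>10K$.

Round $\beta'$ to a rational vector and replace $\gamma_i'$ by $w_i/\beta_i'$. This changes each $\gamma_i'$ by at most $e^{-7K}$, at an additional cost below $\delta$. ∎

## 4. Optimality of the exponent

We now show that the exponent in (2) cannot be raised, even when $r=n$.

**Theorem 2.** *Fix $\alpha>1/2$ and $C_0>0$. Given rational $A$ and $\varepsilon$ with $\|A\|\le1$, it is NP-hard to distinguish between the following cases:*

*(i) $A$ is within $\varepsilon$ of a nilpotent matrix.*

*(ii) Every matrix with a single eigenvalue is at distance more than $(n\log(n/\varepsilon))^{C_0}\varepsilon^\alpha$ from $A$.*

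The output of an algorithm as in Theorem 1 can be checked exactly. One with exponent $\alpha$ would therefore give $\mathrm{NP}=\mathrm{RP}$.

*Proof.* Notation is local to this section. We reduce from PARTITION: given positive integers $k_1,\dots,k_s$, decide whether $\sum\pm k_i=0$ for some choice of signs.

**A determinant identity.** Choose an integer $\ell\ge s+3$ of size $O_\alpha(s)$ with $\alpha(2\ell-s-2)\ge\ell+3$, and put $d=10\ell+1$. Define integer polynomials by

$$\varphi(t)=\prod_i(1+k_it),\qquad Q(t^2)=\varphi(t)\varphi(-t),\qquad g_1(t^2)+t\,g_2(t^2)=2\varphi(t)\big(Q(t^2)+t^d\big),$$

$$g_0=z^d-2Q^2,\qquad g_3=4Q\,(z^d-Q^2).$$

Let $\Gamma=\begin{pmatrix}g_1&-z^2g_2\\ g_2/z&-g_1\end{pmatrix}$. Then $\det\Gamma=g_3$ and $g_0^2+Qg_3=z^{2d}$. Hence every $2\times2$ matrix $F$ satisfies

$$\det(g_0I-F\Gamma)-z^{2d}=-g_0\,(g_1e_1+g_2e_2/z)+g_3e_3,\tag{11}$$

where $e_1=F_{11}-F_{22}$, $e_2=F_{12}-z^3F_{21}$ and $e_3=\det F-Q$.

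The right side of (11) is injective as a linear function of polynomials $e_1,e_2$ of degree at most $\ell$ and $e_3$ of degree at most $2\ell$. Suppose that it vanishes. Since $g_0$ has degree $d$ and is coprime to $zg_3$, we get $e_3=0$ and $zg_1e_1+g_2e_2=0$. With $\psi(t)=e_2(t^2)+t^3e_1(t^2)$, the latter says that $\varphi(t)(Q(t^2)+t^d)\psi(t)$ is even. Now $Q(t^2)+t^d$ is coprime to $Q(t^2)-t^d$, so it divides $\varphi(-t)\psi(-t)$. This polynomial has degree below $d$, so $\psi=0$.

**The matrix.** Let $A_1$ be the direct sum of two companion matrices of $g_0$. The entries of $z^{2\ell+2}\Gamma$ are polynomials of degree below $d$. Their coefficients give integer matrices $B_1,C_1$ with

$$C_1(z-A_1)^{-1}B_1=z^{2\ell+2}\,\Gamma/g_0 .$$

Let $M$ be a large integer. The matrix $\hat A$ acts on blocks $y_0,\dots,y_\ell\in\mathbb C^2$, $x\in\mathbb C^{2d}$ and $o_0,\dots,o_\ell\in\mathbb C^2$. Its nonzero blocks are

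$$y_j\xrightarrow{\,MI\,}y_{j+1},\qquad y_\ell\xrightarrow{\,B_1\,}x,\qquad x\xrightarrow{\,A_1\,}x,\qquad x\xrightarrow{\,C_1\,}o_0,\qquad o_j\xrightarrow{\,MI\,}o_{j+1}.$$

It has size $n=2d+4\ell+4$ and trace zero. Put $A=\hat A/(2M)$ and $\varepsilon=M^{s+2-2\ell}$.

Below, $O(\cdot)$ hides factors that are independent of $M$ and whose logarithms are polynomial in the length of the instance. So an $M$ with polynomially many bits suffices at every step, and also gives $\|A\|\le1$. Polynomials carry the supremum norm on the unit circle.

**A partition gives (i).** If $\sum\pm k_i=0$, then $\prod(1\pm k_it)$ has no linear term, so it equals $f_1(t^2)+t^3f_2(t^2)$ for polynomials $f_1,f_2$. The matrix

$$F=\begin{pmatrix}f_1&z^3f_2\\ f_2&f_1\end{pmatrix}=\sum_{j\le s+1}F^{(j)}z^j$$

has $e_1=e_2=e_3=0$. Add to $\hat A$ the blocks $M^{j-2\ell}F^{(j)}$ from $o_\ell$ to $y_j$. This perturbation has norm at most $\varepsilon$. Block elimination shows that the characteristic polynomial becomes $z^{4\ell+4}\det(g_0I-F\Gamma)=z^n$.

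**A nearby nilpotent gives a partition.** Suppose that $\hat A+E$ is nilpotent and $\|E\|\le M^{-\ell-1}$. In $z-\hat A-E$, take the Schur complement of the square submatrix formed by the rows and columns containing the entries $M$.

For $|z|\le M/2$, that submatrix has inverse of norm at most $C/M$, and the two blocks adjacent to it have norm at most $CM$. So $E$ changes the Schur complement by an analytic function of norm at most $C\|E\|$. It changes the determinant of the submatrix by a factor $1+O(1/M)$.

Multiply block row $y_0$ and block column $o_\ell$ of the complement by $M^\ell$. The result is

$$\begin{pmatrix}z^{\ell+1}I&0&-F(z)\\-B_1&z-A_1&0\\0&-C_1&z^{\ell+1}I\end{pmatrix}+O(1/M),\tag{12}$$

where $F$ is analytic and bounded by $CM^{\ell-1}$ on $|z|\le M/2$. Its determinant is $z^n(1+O(1/M))$. By Cauchy's estimates, on $|z|=1$ we may replace $F$ by its Taylor polynomial of degree $\ell$ and absorb the tail in the error term.

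The first matrix in (12) has determinant $z^{4\ell+4}\det(g_0I-F\Gamma)$. The determinant of the whole of (12) is an affine function of the entries of $F$ and of $\det F$, and the error term changes its coefficients by $O(1/M)$. So both sides of (11) are $O\big((1+\|F\|+\|\det F\|)/M\big)$ on the unit circle.

The injective map in (11) has an integer matrix, so Cramer's rule gives the same bound for each $e_j$. Since $\det F=Q+e_3$, we obtain

$$\|e_1\|+\|e_2\|+\|e_3\|=O\big((1+\|F\|)/M\big).$$

Put $f(t)=F_{11}(t^2)+t^3F_{21}(t^2)$, of degree at most $D=2\ell+3$. Then $\|F\|=O(1+\|f\|)$, and

$$f(t)f(-t)-Q(t^2)=(e_3+F_{11}e_1+F_{21}e_2)(t^2)=O\big((1+\|f\|)^2/M\big).$$

Gelfond's inequality $\|f(t)f(-t)\|\ge C^{-D}\|f\|^2$ now gives $\|f\|=O(1)$. Hence $f(t)f(-t)=Q(t^2)+O(1/M)$, and in particular $f(0)\ne0$.

The $D$ roots $u_j$ of $u^Df(1/u)$ sum to zero, because $f$ has no linear term. They satisfy, coefficientwise,

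$$\prod_j(u^2-u_j^2)=u^{2D-2s}\prod_i(u^2-k_i^2)+O(1/M).$$

Apply Rouché's theorem on circles of radius $1/(2D)$ about $0$ and the points $\pm k_i$. After reordering, the $u_j$ lie within $1/(2D)$ of $\pm k_1,\dots,\pm k_s,0,\dots,0$, for some signs. The integer $\sum\pm k_i$ has modulus at most $1/2$, so it is zero.

**No partition gives (ii).** In this case we have shown that $A$ is farther than $M^{-\ell-2}/2$ from every nilpotent matrix. If $B$ has the single eigenvalue $\lambda$, then $|\lambda|\le\|B-A\|$ because $\operatorname{tr}A=0$. Hence $\|B-A\|>M^{-\ell-2}/4$. Since $\varepsilon^\alpha\le M^{-\ell-3}$, this gives (ii) for large $M$. ∎

## 5. Concluding remarks

Unless $\mathrm{NP}=\mathrm{RP}$, the best exponent of backward error that a polynomial-time algorithm can guarantee for Jordan chains of arbitrary length is exactly $1/2$.

The method combines with the projection step of [1]. Let the orthonormal columns of $U$ span an $n$-dimensional invariant subspace of a large matrix $\mathcal A$, and suppose that $A=U^*\mathcal AU$ satisfies the hypotheses of Theorem 1. Then the vectors $Ux_k$ form an exact chain of $\mathcal A+U(B-A)U^*$. Once $A$ is formed, the work needed to find $B$ and the bound (2) do not involve the large dimension.

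The result has three limits. First, the polynomial factors have high degree and we have not implemented the algorithm, so Theorem 1 is a complexity statement. Second, (2) is a backward error bound for complex unstructured perturbations. It does not say that the computed chain is close to that of $A_0$, which the data need not determine. Third, we do not treat several prescribed Jordan blocks at one eigenvalue. We do not know whether such structures admit an exponent independent of the dimension.

## Appendix

Here we prove (5), using two Gaussian integrals.

First, let $H$ be positive definite with largest eigenvalues $h_1\ge h_2$. Writing $1/x=\int_0^\infty e^{-tx}dt$ gives

$$\mathbb E_v\frac{h_1}{v^*Hv}\le\int_0^\infty\frac{h_1\,dt}{(1+th_1)(1+th_2)}\le1+\log\frac{h_1}{h_2}.\tag{13}$$

Second, let $M=M_0+\sigma G_0$ be $n\times m$, where $m=n-1$ and $G_0$ is standard complex Gaussian. Then

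$$\begin{aligned}\mathbb E\frac1{\det M^*M}&=\pi^{-m}\int_{\mathbb C^m}\mathbb E\,e^{-\|Mx\|^2}dx=\pi^{-m}\int_{\mathbb C^m}\frac{e^{-\|M_0x\|^2/(1+\sigma^2\|x\|^2)}}{(1+\sigma^2\|x\|^2)^{n}}\,dx\\&=\pi^{-m}\int_{\|y\|<1/\sigma}e^{-\|M_0y\|^2}dy\ \le\ \frac e{\det(M_0^*M_0+\sigma^2I)}.\end{aligned}\tag{14}$$

The third equality is the substitution $y=x/\sqrt{1+\sigma^2\|x\|^2}$, whose Jacobian is $(1+\sigma^2\|x\|^2)^{-n}$.

For any $n\times n$ matrix $H$ we have $v^*\operatorname{adj}(H)\,v=\|v\|^2\det(Q^*HQ)$, where $Q$ is the orthonormal basis of $v^\perp$ from Algorithm 1. Also $\|v^*\operatorname{adj}P'\|^2=v^*\operatorname{adj}(P'^*P')\,v$. Applying (14) to $M=P'Q$ therefore gives

$$\mathbb E_G\,\|v^*\operatorname{adj}P'\|^{-2}\le\frac{e}{v^*\operatorname{adj}(P^*P+\sigma^2I)\,v}.$$

The adjugate on the right has largest eigenvalue $W^2$. The ratio of its two largest eigenvalues is at most $1+s_2^2/\sigma^2$. By (13), the term $W^2$ of $\Omega$ contributes at most $C\log(n/\varepsilon)$ to (5).

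For the other term, (13) with $H=\operatorname{adj}(P'^*P')$ bounds the contribution by $1+2\,\mathbb E\log(s_2'/s_1')$. Jensen's inequality gives $\mathbb E\log s_2'\le C\log n$. If $s_1'\le t$, then some column of $P'$ is within $\sqrt n\,t$ of the span of the others. For each column this has probability at most $nt^2/\sigma^2$. Hence $\mathbb P(s_1'\le t)\le n^2t^2/\sigma^2$, and $\mathbb E\log(1/s_1')\le C\log(n/\varepsilon)$. This proves (5). ∎
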